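# Fiducial confidence regions for sparse covariance matrices: exact coverage up to dimension n², and collapse beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large covariance matrices are often estimated from few observations, and the uncertainty of the estimates is hard to quantify. Shi, Hannig, Lai and Lee proposed a generalized fiducial distribution for $\Sigma=AA^\top$ with $A$ sparse, and justified it in fixed dimension. We determine, up to logarithmic factors, how large the dimension $p$ may be for a sample of size $n$. Let $A$ be triangular and well conditioned, with boundedly many nonzero entries in each row and column. If $\log^2n\ll p\ll n^2/\log^6n$, then fiducial balls in the affine-invariant distance and fiducial intervals for $\log\det\Sigma$ have asymptotically exact coverage. This holds although the parameters may far outnumber the observations and the likelihood may be unbounded. With a suitable penalty and a minimum signal condition, the zero locations may be unknown. The exponent two is sharp: when $p\ge n^2\log n$, there is a banded model whose fiducial distribution collapses onto nearly singular matrices.

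## 1 Introduction

Sparsity makes it possible to estimate a covariance matrix when $p$ exceeds $n$. Much less is known about confidence regions in this setting. Shi, Hannig, Lai and Lee [18] approached the problem through the equation $Y=AZ$ with a sparse covariate matrix $A$. Their generalized fiducial distribution (GFD) needs no prior and is intended for large $p$ and small $n$. Their simulations track the distance to the true covariance and the log-determinant. Their asymptotic normality theorem, however, assumes that $p$ is fixed and the zero locations are known.

The related Bayesian theory also needs $p$ to be small. Gao and Zhou [8] treat the log-determinant when $p^3=o(n)$. Sarkar, Khare, Ghosh and Wand [15] prove a Bernstein–von Mises theorem for the whole matrix when $p^5=o(n)$. They weaken this to $p^2\log^3p=o(n)$ for precision matrices supported on a decomposable graph of bounded degree. Katsevich [11] allows $o(\sqrt n)$ parameters in generalized linear models. For $p>n$, there are convergence rates for post-processed posteriors [13], and entrywise coverage for an adjusted pseudo-posterior in factor models [2]. Fiducial theory for ultrahigh-dimensional regression [12] requires fewer active parameters than observations.

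We show that the GFD of a sparse triangular $A$ gives valid joint inference for nearly $n^2$ active parameters. No truncation of the parameter space, bias correction or inflation is needed. The usual route through the maximum likelihood estimator is unavailable, because even a bidiagonal $A$ has an unbounded likelihood when $p>n$ [5]. We also show that the method breaks down just above $n^2$, in a model that is identifiable and easy to estimate.

The main tool is a tangent inequality for the nonconvex negative log-likelihood. We combine it with the testing argument of Schwartz [17], Talagrand's transport inequality [20] and Stein's method [19]. Pairing a tangent inequality with optimal transport is a known idea for convex potentials [3]. Log-Sobolev inequalities play a related part in the Laplace approximation bounds of [11].

Section 2 defines the GFD and states the conditions. Section 3 gives the normal approximation, and Section 4 deduces coverage. Section 5 presents the collapse, and Section 6 discusses the results. All proofs are in the appendix.

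## 2 A fiducial approach to sparse covariance estimation

### 2.1 Generalized fiducial distribution

The data generating equation is $Y_k=AZ_k$, $k=1,\dots,n$, with independent $Z_k\sim N(0,I_p)$. Write $\Sigma=AA^\top$, $S_n=n^{-1}\sum_kY_kY_k^\top$, and $f_A$ for the likelihood.

Fix an integer $s$. A *model* $\mathcal M$ is a set of positions on or below the diagonal that contains the diagonal and has at most $s$ positions in each row and column. Let $\mathbb R^{\mathcal M}$ be the matrices supported on $\mathcal M$, and $\Theta_{\mathcal M}$ those with positive diagonal. Thus $A$ is a sparse Cholesky factor of $\Sigma$, as in [14]. Up to reordering, triangular patterns are exactly those with a free positive diagonal for which the one-to-one assumption of [18] holds everywhere [6].

Let $R_i$ be the support of row $i$ of $\mathcal M$, let $p_i=|R_i|$, and let $m_j$ be the size of column $j$. The $l_2$ Jacobian [10] and the minimum description length penalty used in [18] are
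$$J_{\mathcal M}(A)=\prod_{i}\det(W_{R_iR_i})^{1/2},\quad W=A^{-1}S_nA^{-\top},\qquad q_{\mathcal M}=\prod_i(np)^{-p_i/2}\binom p{p_i}^{-1}.$$
For a family $\mathbb M$ of models, possibly all of them, and a fixed $\lambda>0$, the GFD has density
$$r(\mathcal M,A\mid \mathbf y)\propto q_{\mathcal M}^{\lambda}\,J_{\mathcal M}(A)\,f_A(\mathbf y),\qquad \mathcal M\in\mathbb M,\ A\in\Theta_{\mathcal M}.$$
We write $P^*$ and $E^*$ for fiducial probability and expectation. As in [18], covariances are compared by the FM-distance [7],
$$\mathbf d^2(\Sigma_1,\Sigma_2)=\operatorname{tr}\log^2(\Sigma_2^{-1}\Sigma_1).$$

### 2.2 Notation and conditions

For a matrix $M$, $\|M\|_q$ is the entrywise $l_q$ norm and $\|M\|_{\rm op}$ is the spectral norm. The larger of the maximal absolute row sum and column sum is $\|M\|_\dagger$. Put
$$\mathcal L(M)=\sum_{i,j}\log(1+M_{ij}^2),\qquad \kappa=\log n+\frac{p\log^3n}{n}.$$
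The true matrix $A_0$ and model $\mathcal M_0$ may vary with $n$, subject to the following conditions.

- **(C1)** $\mathcal M_0\in\mathbb M$, $A_0\in\Theta_{\mathcal M_0}$, and $\|A_0\|_\dagger,\|A_0^{-1}\|_\dagger\le K$ for a fixed $K$.
- **(C2)** $\log^2n\ll p\ll n^2/\log^6n$.
- **(C3)** Either $\mathbb M=\{\mathcal M_0\}$, or $\lambda\ge\lambda_0(s,K)$ and $\beta=\min_{e\in\mathcal M_0}|A_{0,e}|$ satisfies $n\beta^2/\kappa\to\infty$.

Here $\lambda_0(s,K)$ is a sufficiently large constant. For banded models, the norm bounds in (C1) follow from bounds on the eigenvalues of $\Sigma_0=A_0A_0^\top$ [4]. Condition (C2) says that $\kappa=o(\sqrt p)$. It implies $\kappa=o(n)$, so (C3) allows $\beta\to0$. These conditions are in force except in Section 5 and its proofs. Constants $c,C>0$ depend only on $s,K$, and $n$ is large.

## 3 Consistency of the fiducial distribution

Let $d=|\mathcal M_0|$ and $F=S_n-\Sigma_0$. For lower triangular $u,v$, put $D_u=A_0^{-1}u+u^\top A_0^{-\top}$. The Fisher information and the score are
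$$\mathcal I(u,v)=\tfrac12\operatorname{tr}(D_uD_v),\qquad \ell(u)=\tfrac12\operatorname{tr}(D_uA_0^{-1}FA_0^{-\top}).$$
Abbreviate $\mathcal I(u)=\mathcal I(u,u)$. Since $A_0^{-1}u$ is triangular, $c\|u\|_2^2\le\mathcal I(u)\le C\|u\|_2^2$. The negative log-likelihood ratio and its quadratic approximation are
$$h(x)=n^{-1}\log(f_{A_0}/f_{A_0+x}),\qquad h_2(x)=\tfrac12\mathcal I(x)-\ell(x).$$

Let $g$ minimize $h_2$ on $\mathbb R^{\mathcal M_0}$, so that $\mathcal I(g,v)=\ell(v)$ on this space. Let $\gamma\in\mathbb R^{\mathcal M_0}$ be independent of the data, with density proportional to $e^{-n\mathcal I(\gamma)/2}$. Both $g$ and $\gamma$ are centered, with the inverse Fisher information of the sample as covariance.

Put $\epsilon=C_0\sqrt{\log n/n}$ for a large constant $C_0$. Let $\mathcal T$ be the event that $\|F\|_\infty\le\epsilon$, $\|g\|_\infty\le\epsilon$, and
$$|v^\top Fv|\le C_0(\log n)^{-1/2}\quad\text{whenever }\|v\|_2\le1,\ \|v\|_1\le\sqrt n/\log n.\tag{3.1}$$
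Section 7.1 shows that $P(\mathcal T)\to1$.

Three propositions prepare for the theorem. The first absorbs the Jacobian into a small rescaling. The second controls the entries of $\Sigma$. Neither uses (C2) or (C3).

**Proposition 3.1.** *For $A\in\Theta_{\mathcal M}$, let $A^\sharp=A\operatorname{diag}(1-m_j/n)^{-1/2}$. Then $J_{\mathcal M}(A)f_A\,dA\le e^{Cp/n}f_{A^\sharp}\,dA^\sharp$.*

**Proposition 3.2.** *Let $\mathcal P$ be the set of $(i,j)$ such that rows $i$ and $j$ of $\mathcal M\cup\mathcal M_0$ share a column. For $A\in\Theta_{\mathcal M}$ and $b\ge0$,*
$$P_A\Big\{\sum_{\mathcal P}(S_n-\Sigma_0)_{ij}^2\le b\Big\}\le\exp\{Cp+nb-cn\mathcal L(\Sigma-\Sigma_0)\}.$$

The third proposition is the tangent inequality. It imposes no lower bound on the eigenvalues of $\Sigma$. Let $\phi=\arctan$, applied entrywise.

**Proposition 3.3.** *Suppose that $\mathcal T$ holds. Let $x'\in\mathbb R^{\mathcal M_0}$ satisfy $\|x'\|_\infty\le2\epsilon$, and let $A=A_0+x\in\Theta_{\mathcal M}$ satisfy $\mathcal L(\Sigma-\Sigma_0)\le n/\log^3n$. Then*
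$$h(x)\ge h(x')+\nabla h(x')\cdot\phi(x-x')+c\,\mathcal L(x-x').$$

**Theorem 3.1 (Asymptotic normality).** *Assume (C1)–(C3). With probability tending to one, the GFD is proper, and a fiducial draw $(\mathcal M,A)$ can be coupled with $\gamma$, given the data, so that*
$$E^*\big\{n\|A-A_0-g-\gamma\|_2^2+|\mathcal M\setminus\mathcal M_0|\log n\big\}=O_P(\kappa).\tag{3.2}$$
*For every fixed $\eta>0$, with probability tending to one,*
$$E^*\big[(1+\|A\|_2^2)\,\mathbf 1\{\|A-A_0\|_\infty>\eta\ \text{ or }\ \mathcal M\not\supset\mathcal M_0\}\big]\le n^{-20}.\tag{3.3}$$

The squared error of the normal approximation, summed over all entries, therefore tends to zero. By comparison, $\|g\|_2^2$ and $\|\gamma\|_2^2$ have order $p/n$, which may diverge.

## 4 Confidence regions

The squared distance to the center of the GFD fluctuates by only a fraction $p^{-1/2}$ of its mean. Exact coverage needs this finer accuracy under both the sampling and the fiducial law. The sampling side starts from the following lemma.

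**Lemma 4.1.** *The statistic $\{n\mathcal I(g)-d\}/\sqrt{2d}$ converges in distribution to $N(0,1)$.*

Let $\hat A=E^*A$ and $\hat\Sigma=\hat A\hat A^\top$. Fix $\alpha\in(0,1)$, and let $\hat r$ be the fiducial $(1-\alpha)$-quantile of $\mathbf d(\Sigma,\hat\Sigma)$.

**Theorem 4.1 (Exact coverage).** *Assume (C1)–(C3).*

*(a) $P\{\mathbf d(\Sigma_0,\hat\Sigma)\le\hat r\}\to1-\alpha$, and $\hat r^2=\{2+o_P(1)\}d/n$.*

*(b) The equal-tailed $1-\alpha$ fiducial interval for $\log\det\Sigma$ has coverage tending to $1-\alpha$. Its half-length is $\{z_{1-\alpha/2}+o_P(1)\}\sqrt{2p/n}$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

The sequence $A_0$ is arbitrary, so the convergence is uniform over the class described by the conditions. Both regions have the size that the Fisher information prescribes when $\mathcal M_0$ is known.

The fiducial Jacobian is essential in (b). Replacing it by a flat prior on $A$ shifts the interval by at least $\sqrt{p/(2n)}$ standard deviations, so coverage tends to zero when $p/n\to\infty$ (Section 7.7). This resembles the effect of modified profile likelihood in models with many independent strata [16]. Here no independence between coordinates is assumed.

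## 5 Collapse beyond the critical dimension

Let $V$ be the lower shift matrix, and fix $0<\rho\le1/10$. Consider the second-order moving average
$$A_0=(I+\rho V)^2,\qquad \mathcal M_0=\{(i,j):0\le i-j\le2\},\qquad\mathbb M=\{\mathcal M_0\}.\tag{5.1}$$
Condition (C1) holds with $K=2$, every free entry is nonzero, and $\log\det\Sigma_0=0$. Constants in this section and its proofs are absolute, although the required size of $n$ depends on $\rho$.

The non-invertible filter $(\rho+z)(1+\rho z)$ has the same autocovariances as $(1+\rho z)^2$. Matrices that follow it are nearly singular, but they occupy exponentially more volume. Making the data compatible with near singularity costs at most a factor $e^{-Cn^2\log n}$. The next proposition makes this comparison precise.

**Proposition 5.1.** *In model (5.1), if $p\ge n^2\log n$, then with probability tending to one,*
$$\int_{\Theta_{\mathcal M_0}}J_{\mathcal M_0}(A)\frac{f_A}{f_{A_0}}\,dA\ \ge\ C^{-p}\rho^{-p/2}n^{-3p/2}.$$

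**Theorem 5.1 (Collapse).** *In model (5.1), let $\rho$ be sufficiently small and $p\ge n^2\log n$. The GFD is proper with probability tending to one, and*
$$P^*\Big\{\log\det\Sigma\le-p,\quad\lambda_{\min}(\Sigma)\le e^{-cn/\log n},\quad\mathbf d^2(\Sigma,\Sigma_0)\ge\frac{cnp}{\log n}\Big\}\xrightarrow{P}1.$$

The log-determinant interval therefore has vanishing coverage. A fiducial ball either misses $\Sigma_0$ or has radius much larger than $\sqrt p$, although the identity matrix is within $\sqrt p$ of $\Sigma_0$. The failure belongs to the method: the banded sample covariance has squared FM error $O_P(p/n)$ whenever $\log p=o(n)$.

## 6 Discussion

For sparse triangular covariate matrices, the critical dimension of fiducial covariance estimation is $n^2$, up to logarithms. Below it, the GFD gives calibrated regions. Above it, the GFD can become nearly singular while still fitting most entries of $\Sigma_0$. This recalls the posterior of Barron, Schervish and Wasserman [1], which is consistent weakly but not in Hellinger distance. Here the failure arises in an ordinary Gaussian model with no chosen prior.

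Several questions remain. We have not closed the logarithmic gap between Theorems 4.1 and 5.1. For unknown zero locations we use a power of the penalty in [18], and we do not know whether $\lambda=1$ suffices. Growing $s$, non-triangular patterns and the $l_\infty$ Jacobian are not covered.

## 7 Appendix

### 7.1 Preliminary lemmas

Each entry of $F$ and $g$ has the form $\operatorname{tr}(MF)$ with $\|M\|_2\le C$. It is therefore an average of centered variables with bounded subexponential norms. Bernstein's inequality gives the first two bounds in $\mathcal T$.

For (3.1), let $k=\lceil n/\log^2n\rceil$. By Bernstein's inequality and a net, with probability tending to one all principal submatrices of $F$ of order at most $2k$ have spectral norm at most $C\sqrt{k\log n/n}$. Cut $v$ into blocks of $k$ entries in decreasing order of magnitude. Their $l_2$ norms sum to at most $\|v\|_2+\|v\|_1/\sqrt k\le2$, which gives (3.1).

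Put $\gamma^\circ=\gamma\mathbf 1\{\|\gamma\|_\infty\le\epsilon\}$. For large $C_0$, $P(\gamma^\circ\ne\gamma)\le n^{-10}$. The symbol $\Xi$ denotes a nonnegative function of the data and $\gamma$ with $E(\mathbf 1_{\mathcal T}\Xi)\le C\kappa$. It may change from line to line. Its average over $\gamma$ satisfies $E_\gamma\Xi=O_P(\kappa)$. A matrix is *sparse* if it has at most $4s^2$ nonzero entries in each row and column.

**Lemma 7.1.** *If $v_1,\dots,v_k$ are sparse and $\sum_j1/q_j=1$, then*
$$|\operatorname{tr}(B_0v_1B_1\cdots v_kB_kG)|\le C^k\|G\|_\infty\prod_j\|B_j\|_\dagger\prod_j\|v_j\|_{q_j}.$$

*Proof.* The trace is at most $\|G\|_\infty\mathbf 1^\top|B_0||v_1|\cdots|B_k|\mathbf 1$, with entrywise absolute values. Each $|B_j|$ has norm at most $\|B_j\|_\dagger$ on every $l_a$. Each $|v_j|$ is a sum of at most $4s^2$ matrices with at most one nonzero entry per row and column. By Hölder's inequality, it maps $l_a$ to $l_b$, where $1/b=1/a+1/q_j$, with norm at most $C\|v_j\|_{q_j}$. The product maps $l_\infty$ to $l_1$. ∎

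For a pair $u=(u_1,u_2)$, call $\Phi(u)=\operatorname{tr}Q_0(u)+\operatorname{tr}\{Q_1(u)F\}$ a *remainder* if the following hold.

- $Q_0$ and $Q_1$ are series of monomials $B_0v_1B_1\cdots v_kB_k$, with nonrandom $B_j$ and $v_j\in\{u_1,u_2,u_1^\top,u_2^\top\}$.
- The sum of $\prod_j\|B_j\|_\dagger$ over the monomials of degree $k$ is at most $C^k$.
- Only degrees $k\ge3$ occur in $Q_0$, and only degrees $k\ge2$ in $Q_1$.

Write $\Sigma(x)=(A_0+x)(A_0+x)^\top$. Expanding matrix inverses and logarithms shows that
$$(h-h_2)(u_1),\qquad u_2\cdot\nabla(h-h_2)(u_1),\qquad\tfrac12\mathbf d^2\{\Sigma(u_1),\Sigma(u_2)\}-\mathcal I(u_1-u_2)\tag{7.1}$$
are remainders. The last has $Q_1=0$.

**Lemma 7.2.** *Let $\Phi$ be a remainder, and let each component of $w=(w_1,w_2)$ be one of $0,g,\gamma^\circ,g+\gamma^\circ$. There is a constant $\delta>0$ such that, on $\mathcal T$,*
$$n|\Phi(w+t)|\le\Xi+Cn\|t\|_2^2$$
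*for all pairs $t$ of sparse matrices with spectral norms at most $\delta$. If $Q_1=0$, the matrices $t$ need not be sparse.*

*Proof.* Expand in $w$ and $t$ and apply Lemma 7.1. The series converge for small $\delta$.

- Terms with at least two factors $t$ total at most $C\|t\|_2^2$.
- Terms with one factor $t$ total at most $C\epsilon\|w\|_2\|t\|_2\le C(p\epsilon^4+\|t\|_2^2)$.
- Terms without $t$, of degree at least four in $(w,F)$, total at most $Cp\epsilon^4$.

If $Q_1=0$, the first two bounds follow from Frobenius and spectral norms alone. Also $np\epsilon^4\le C\kappa$. It remains to bound the mean absolute value of the cubic part by $C\kappa/n$. That part is at most $Cp$ on $\mathcal T$, so we may replace $\gamma^\circ$ by $\gamma$.

Write $(F,g,\gamma)$ as an average $\bar\xi$ of $n$ independent, identically distributed centered vectors $\xi_k$. They have uniformly subexponential coordinates and a covariance operator bounded by $C$. The cubic part is $\mathcal C(\bar\xi,\bar\xi,\bar\xi)$ for a symmetric trilinear form $\mathcal C$. Lemma 7.1 and the Cauchy–Schwarz inequality give
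$$|\mathcal C(a,b,e)|\le C\|a\|_\infty\|b\|_\infty\min\{p\|e\|_\infty,\sqrt p\|e\|_2\}.$$
Consequently
$$|E\,\mathcal C(\bar\xi,\bar\xi,\bar\xi)|=n^{-2}|E\,\mathcal C(\xi_1,\xi_1,\xi_1)|\le Cp\log^3n/n^2,$$
and $E\,\mathcal C(a,b,\xi_1)^2\le Cp\|a\|_\infty^2\|b\|_\infty^2$ for fixed $a,b$. Compare $\bar\xi$ with $\bar\xi-\xi_k/n$ in the Efron–Stein inequality. The variance is at most
$$Cn\Big(\frac{p\epsilon^4}{n^2}+\frac{p^2\epsilon^2\log^4n}{n^4}+\frac{p^2\log^6n}{n^6}\Big)\le\frac{C\kappa^2}{n^2}.\qquad∎$$

### 7.2 Proof of Proposition 3.1

Hadamard's inequality gives $J_{\mathcal M}\le\prod_jW_{jj}^{m_j/2}\le\exp\{\frac12\sum_jm_j(W_{jj}-1)\}$. Replacing $A$ by $A^\sharp$ multiplies $W_{jj}$ by $1-m_j/n$. Since $f_A\propto(\det A)^{-n}e^{-n\operatorname{tr}W/2}$,
$$J_{\mathcal M}f_A\le f_{A^\sharp}\prod_j(1-m_j/n)^{-n/2}e^{-m_j/2}\le e^{Cp/n}f_{A^\sharp}.$$
Finally, $A\mapsto A^\sharp$ increases volume. ∎

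### 7.3 Proof of Proposition 3.2

The matrix $\Delta=\Sigma-\Sigma_0$ is supported on $\mathcal P$. For $(i,j)\in\mathcal P$, let $F_{[ij]}$ and $\Delta_{[ij]}$ be the principal submatrices on $\{i,j\}$. We claim that
$$E_A\exp(-n\|F_{[ij]}\|_2^2)\le C(1+\|\Delta_{[ij]}\|_2^2)^{-cn}.$$
If $\Sigma_{ii}$ and $\Sigma_{jj}$ are below a large constant, this follows from Bernstein's inequality. Otherwise let $\Sigma_{ii}$ be the larger. Then $\|\Delta_{[ij]}\|_2\le C\Sigma_{ii}$ and $F_{ii}^2\ge(S_n)_{ii}-C$. The expectation is at most $e^{Cn}(1+2\Sigma_{ii})^{-n/2}$, which proves the claim.

Split $\mathcal P$ into at most $C$ classes, so that different pairs in one class involve disjoint sets of columns of $\mathcal M\cup\mathcal M_0$. Within a class, the submatrices are disjoint and independent. For some class, $\sum\log(1+\|\Delta_{[ij]}\|_2^2)\ge c\mathcal L(\Delta)$. Apply Markov's inequality to $\exp(-n\sum\|F_{[ij]}\|_2^2)$, summing over that class. ∎

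### 7.4 Proof of Proposition 3.3

Put $A'=A_0+x'$, $\Sigma'=A'A'^\top$, $X=x-x'$ and $F'=S_n-\Sigma'$. Then $\|F'\|_\infty\le C\epsilon$. With $\mathcal K=\mathrm{KL}\{N(0,\Sigma')\,\|\,N(0,\Sigma)\}$,
$$h(x)-h(x')=\mathcal K+\tfrac12\operatorname{tr}\{(\Sigma^{-1}-\Sigma'^{-1})F'\}.\tag{7.2}$$

*Step 1: $\mathcal L(X)\le C\mathcal K$.* The matrix $U=A^{-1}A'-I$ is triangular, so
$$2\mathcal K=\|U\|_2^2+2\sum_i\{U_{ii}-\log(1+U_{ii})\}\ge\|U\|_2^2.$$
Denote rows by a single subscript and Euclidean length by $|\cdot|$. From $X=-AU$ we obtain $\sum_i|X_i|^2/|A_i|^2\le s\|U\|_2^2$. This handles the rows with $|A_i|$ below a large constant.

For each remaining row, the divergence between the $i$th marginals is at least $c\log(1+|X_i|^2)$. Split the rows into at most $C$ classes, each with pairwise disjoint supports in $\mathcal M\cup\mathcal M_0$. Within a class the coordinates are independent under both laws, so their divergences sum to at most $\mathcal K$. This handles the remaining rows.

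*Step 2: small entries.* Write $\Sigma-\Sigma'=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries of size at most a small constant $\delta$. Then $\Sigma''=\Sigma'+\Delta_1$ is positive definite and $\|\Sigma''^{-1}\|_\dagger\le C$. Let $\mathcal B$ index the nonzero rows of $\Delta_2$. We have
$$|\mathcal B|+\|\Delta_1\|_2^2+\|\Delta_1-\phi(X)A'^\top-A'\phi(X)^\top\|_1\le C\mathcal L(X).\tag{7.3}$$
Indeed, an entry $(i,j)\in\mathcal P$ contributes at most $C(|X_i|^2+|X_j|^2)$ if $|X_i|+|X_j|\le c\delta$, and at most $C$ otherwise. Now
$$\Sigma''^{-1}-\Sigma'^{-1}=-\Sigma'^{-1}\Delta_1\Sigma'^{-1}+\Sigma'^{-1}\Delta_1\Sigma''^{-1}\Delta_1\Sigma'^{-1},$$
while $\nabla h(x')\cdot v=-\frac12\operatorname{tr}\{\Sigma'^{-1}(vA'^\top+A'v^\top)\Sigma'^{-1}F'\}$. Lemma 7.1 and (7.3) give
$$\tfrac12\operatorname{tr}\{(\Sigma''^{-1}-\Sigma'^{-1})F'\}=\nabla h(x')\cdot\phi(X)+O(\epsilon\mathcal K).\tag{7.4}$$

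*Step 3: large entries.* The symmetric matrix $G=\Sigma^{-1}-\Sigma''^{-1}=-\Sigma''^{-1}\Delta_2\Sigma^{-1}$ has range inside $\Sigma''^{-1}\mathbb R^{\mathcal B}$. A unit vector $v$ in that range satisfies $\|v\|_1\le C|\mathcal B|^{1/2}$. The hypothesis gives $|\mathcal B|\le Cn/\log^3n$. By (3.1) and $\|\Sigma'-\Sigma_0\|_{\rm op}\le C\epsilon$, it follows that $|v^\top F'v|=o(1)$ uniformly.

The absolute eigenvalues of $G$ sum to at most $C|\mathcal B|$ plus the sum of the $|\mathcal B|$ largest eigenvalues of $\Sigma^{-1}$. Let $t_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then $2\mathcal K=\sum_i(t_i-1-\log t_i)$ and $t_i\le2+2(t_i-1-\log t_i)$. Since $\Sigma'$ is well conditioned, the sum in question is at most $C(|\mathcal B|+\mathcal K)\le C\mathcal K$.

Hence $|\operatorname{tr}(GF')|=o(1)\mathcal K$. Combine this with (7.2), (7.4) and Step 1. ∎

### 7.5 Proof of Theorem 3.1

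Work on $\mathcal T$. Put $k_+=|\mathcal M\setminus\mathcal M_0|$, $k_-=|\mathcal M_0\setminus\mathcal M|$ and $x'=g+\gamma^\circ$. The penalty satisfies
$$\log(q_{\mathcal M}/q_{\mathcal M_0})\le(Ck_--k_+/2)\log n.$$

*Step 1: the normalizing constant.* Define
$$\mathcal Z=\sum_{\mathcal M}\Big(\frac{q_{\mathcal M}}{q_{\mathcal M_0}}\Big)^\lambda\int J_{\mathcal M}\frac{f_A}{f_{A_0}}\,dA,\qquad\mathcal Z_0=\int_{\mathbb R^{\mathcal M_0}}e^{-nh_2}.$$
Given the data, $g+\gamma$ has the law $\nu$ with density $e^{-nh_2}/\mathcal Z_0$.

Lemma 7.2 gives $n|(h-h_2)(x')|\le\Xi$. At $A_0+x'$ we have $W=I+A_0^{-1}FA_0^{-\top}-D_{x'}+O(\epsilon^2)$ entrywise. Therefore
$$\log J_{\mathcal M_0}(A_0+x')=\tfrac12\sum_jm_j(A_0^{-1}FA_0^{-\top}-D_{x'})_{jj}+O(p\epsilon^2).$$
The sum has second moment at most $Cp/n$, so $|\log J_{\mathcal M_0}(A_0+x')|\le\Xi$. Both errors are also bounded by $Cp$, and $\mathcal Z_0\ge(Cn)^{-d/2}$. Jensen's inequality on $\{\gamma=\gamma^\circ\}$ now yields
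$$\log(\mathcal Z_0/\mathcal Z)\le E_\gamma\Xi,\qquad\mathcal Z\ge e^{-Cp\log n}.\tag{7.5}$$

*Step 2: the tangent inequality applies.* Let $\Sigma^\sharp=A^\sharp A^{\sharp\top}$ and $\mathcal F=\{\mathcal L(\Sigma^\sharp-\Sigma_0)\le n/\log^3n\}$. Note that $E(\mathbf 1_{\mathcal T}f_A/f_{A_0})=P_A(\mathcal T)$. Proposition 3.2 bounds this probability with $b=Cp\epsilon^2$.

There are at most $e^{Cp\log n}$ models. The diagonal entries of $\Sigma$ alone show that
$$\int_{\Theta_{\mathcal M}}(1+\|A\|_2^2)e^{-cn\mathcal L(\Sigma-\Sigma_0)}dA\le C^p.$$
Proposition 3.1 and Fubini's theorem therefore give $E(\mathbf 1_{\mathcal T}\mathcal Z)<\infty$, which proves propriety on $\mathcal T$ almost surely. With (7.5) and (C2), they also give
$$E\big[\mathbf 1_{\mathcal T}E^*\{(1+\|A\|_2^2)\mathbf 1_{\mathcal F^c}\}\big]\le\exp\Big\{C(1+\lambda)p\log n-\frac{cn^2}{\log^3n}\Big\}\le e^{-n}.\tag{7.6}$$

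*Step 3: a density bound.* For the rest of this proof, $x=A^\sharp-A_0$ and $X=x-x'$. Let $x_+$ be the entries of $x$ on $\mathcal M\setminus\mathcal M_0$. Define $z\in\mathbb R^{\mathcal M_0}$ by $z_e=\phi(x_e)$, adding an independent uniform variable on $[0,1/n]$ when $e\notin\mathcal M$.

Introduce a reference probability for $(\mathcal M,x_+,z)$. Give $\mathcal M$ probability proportional to $n^{-7(k_++k_-)}$; the sum of these weights is at most $2$. Give the entries of $x_+$ independent Cauchy laws, and let $z\sim\nu$ independently. Let $\psi$ be the fiducial density with respect to this reference. By Proposition 3.1 and (7.5),
$$\log\psi\le n\{h_2(z)-h(x)\}+\mathcal L(x)+\{(C-\lambda/2)k_++C(1+\lambda)k_-\}\log n+\Xi.\tag{7.7}$$

Lemma 7.1 gives $\|\nabla h_2(x')\|_\infty\le C\epsilon$ and $\|\nabla(h-h_2)(x')\|_\infty\le C\epsilon^2$. We also have $\|\phi(X)\|_2^2\le C\mathcal L(X)$. Since $|\phi'(u)-1|\le\min(u^2,1)$,
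$$|\phi(X_e)-\phi(x_e)+x'_e|\le C\epsilon\{\epsilon^2+\min(X_e^2,1)\}.$$
It follows that $|\nabla h(x')\cdot\phi(X)-\nabla h_2(x')\cdot(z-x')|$ is at most
$$C(\epsilon\sqrt{k_+}+\epsilon^2\sqrt p)\mathcal L(X)^{1/2}+C\{p\epsilon^4+\epsilon^2\mathcal L(X)+k_-/n\}.$$
Use Proposition 3.3 and the identity $h_2(z)=h_2(x')+\nabla h_2(x')\cdot(z-x')+\frac12\mathcal I(z-x')$. On $\mathcal F$, they give
$$n\{h_2(z)-h(x)\}\le\tfrac n2\mathcal I(z-x')-cn\mathcal L(X)+Ck_+\log n+Ck_-+\Xi.$$

Substitute this into (7.7). We have $\mathcal L(x)\le2\mathcal L(X)+Cp\epsilon^2$. Each missing entry has $|X_e|\ge\beta/2$, so (C3) gives $k_-\log n=o(n)\mathcal L(X)$. Since $z$ is bounded entrywise,
$$n\mathcal I(z-x')\le n\mathcal I(z-g-\gamma)+Cnp\mathbf 1\{\gamma\ne\gamma^\circ\}.$$
Taking $\lambda_0$ large, we conclude that on $\mathcal F$, for every value of $\gamma$,
$$\log\psi\le\tfrac n2\mathcal I(z-g-\gamma)-cn\mathcal L(X)-k_+\log n+\Xi.\tag{7.8}$$

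*Step 4: transport.* Talagrand's inequality [20] states that any law $\pi$ on $\mathbb R^d$ can be coupled with $N(0,I_d)$ at mean squared distance at most $2\,\mathrm{KL}\{\pi\,\|\,N(0,I_d)\}$.

Condition the GFD on an event $\mathcal E\subset\mathcal F$ of positive probability, and apply the inequality to the law of $z$ in the metric $n\mathcal I$. Marginalization decreases relative entropy. We obtain a coupling with $\gamma$ for which
$$\tfrac n2E\,\mathcal I(z-g-\gamma)\le E\log\psi-\log P^*(\mathcal E).$$
The left side is finite and cancels the first term of (7.8). Thus
$$E\{cn\mathcal L(X)+k_+\log n\}\le E_\gamma\Xi-\log P^*(\mathcal E).\tag{7.9}$$
In particular, for $u\ge4\epsilon$,
$$P^*(\mathcal F,\ \|x\|_\infty>u)\le e^{E_\gamma\Xi}(1+u^2/4)^{-cn},\qquad P^*(\mathcal F,\ k_->0)\le e^{E_\gamma\Xi-cn\beta^2}.$$
Recall that $\kappa=o(n)$. When $k_->0$ is possible, we also have $n\beta^2\gg\kappa\ge\log n$. Integrate the first bound in $u$, and use (7.6) and $|A_e-A_e^\sharp|\le C|A_e^\sharp|/n$. This proves (3.3).

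Finally, take the coupling from (7.9) with $\mathcal E=\mathcal F$, and draw $\gamma$ independently on $\mathcal F^c$. On $\{\|x\|_\infty\le1\}$ we have $\|X\|_2^2\le C\mathcal L(X)$ and $\|A-A^\sharp\|_2^2\le Cp/n^2$. The rest of the parameter space is negligible by (3.3) and (7.6), and so is $E\|\gamma-\gamma^\circ\|_2^2$. This proves (3.2). ∎

### 7.6 Proof of Lemma 4.1

Let $\Pi$ be the orthogonal projection onto $\{D_u:u\in\mathbb R^{\mathcal M_0}\}$. The vectors $\zeta_k=2^{-1/2}\Pi(Z_kZ_k^\top-I)$ are centered and isotropic in this $d$-dimensional space, and
$$n\mathcal I(g)=\frac1n\sum_k\|\zeta_k\|_2^2+\frac2n\sum_{k<l}\langle\zeta_k,\zeta_l\rangle.$$
The gradient of $\|\zeta_1\|_2^2$ in $Z_1$ is $2D_{g_1}Z_1$, where $g_1$ is $g$ computed from the first observation alone. Since $\|D_{g_1}\|_{\rm op}\le C\|g_1\|_\infty$, the Gaussian Poincaré inequality gives $\operatorname{Var}\|\zeta_1\|_2^2\le Cp\log^2n$. The first term is therefore $d+o_P(\sqrt d)$.

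For the second term we use Theorem 1 of Hall [9]. Let $H$ be a symmetric degenerate kernel, and put $G(a,b)=E\{H(\zeta_1,a)H(\zeta_1,b)\}$. If $(EG^2+n^{-1}EH^4)/(EH^2)^2\to0$, then $\sum_{k<l}H(\zeta_k,\zeta_l)$ is asymptotically normal with mean zero and variance $n^2EH^2/2$.

For the inner product, $G=H$ and $EH^2=d$. Gaussian quadratic forms satisfy $E\langle\zeta_1,a\rangle^4\le C\|a\|_2^4$, so $EH^4\le Cd^2$. Hall's condition holds. ∎

### 7.7 Proof of Theorem 4.1

Work on $\mathcal T$, and write $x=A-A_0=g+\gamma^\circ+t$. Split $x=x_0+x_+$, where $x_0$ is the restriction to $\mathcal M_0$. Put $v=x_0-g$ and $\Lambda=n\mathcal I(v)$. Also put $\bar t=E^*t$. Then $\hat A=A_0+g+\bar t$ and $n\|\bar t\|_2^2=O_P(\kappa)$.

Fix a small $\eta$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\eta,\eta]$ and $0$ outside $[-2\eta,2\eta]$. Let $\omega=\mathbf 1\{\mathcal M\supset\mathcal M_0\}\prod_e\chi(x_e)$. Write $U\approx U'$ when $E^*(\omega|U-U'|)=O_P(\kappa)$. By (3.3), the terms below that involve $1-\omega$ or $\nabla\omega$ are negligible.

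*Step 1: expansions.* By (3.2), $n\|t\|_2^2\approx0$ and $n\epsilon\|x_+\|_1\le n\epsilon^2k_++n\|t\|_2^2\approx0$. Lemma 7.1 then gives $n\ell(x_+)\approx n\mathcal I(g,x_+)\approx n\mathcal I(\gamma^\circ,x_+)\approx0$. Consequently
$$n\mathcal I(v,x-g)\approx n\mathcal I(x-g)\approx\Lambda.$$
Moreover, $E^*|n\mathcal I(\gamma^\circ,\bar t)|\le\{n\mathcal I(\bar t)\}^{1/2}$. Apply Lemma 7.2 to (7.1). The matrix $\bar t$ need not be sparse, but it enters only the remainder with $Q_1=0$. We obtain
$$2nh(x)\approx\Lambda-n\mathcal I(g),\qquad\tfrac n2\mathbf d^2(\Sigma,\hat\Sigma)\approx\Lambda,\qquad\tfrac n2\mathbf d^2(\Sigma_0,\hat\Sigma)\approx n\mathcal I(g)+2n\mathcal I(g,\bar t).\tag{7.10}$$

*Step 2: the fiducial score.* Let $H=nh-\log J_{\mathcal M}$. We claim that for $b=v$ and for $b=g$,
$$b\cdot\nabla H\approx n\mathcal I(b,x-g).\tag{7.11}$$
Lemma 7.2 gives this with $nh$ in place of $H$. For the Jacobian,
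$$b\cdot\nabla\log J_{\mathcal M}=-\operatorname{tr}(\Gamma A^{-1}bW),\qquad\Gamma=\sum_i(W_{R_iR_i})^{-1},$$
where each summand is padded with zeros. Let $\Gamma_0$ be the diagonal matrix of column sizes of $\mathcal M_0$. On the support of $\omega$, we have $\|\Gamma\|_\dagger\le C$ and $\|\Gamma-\Gamma_0\|_2\le C(\|x\|_2+\sqrt p\,\epsilon+\sqrt{k_+})$.

The part of $W$ that contains $F$ contributes at most $C\epsilon\|b\|_1$. In the other part, replace $\Gamma$ by $\Gamma_0$ and $A$ by $A_0$. Since $\|b\|_2+\|x\|_2\le C(\sqrt p\,\epsilon+\|t\|_2)$,
$$b\cdot\nabla\log J_{\mathcal M}=-\operatorname{tr}(\Gamma_0A_0^{-1}b)+O(p\epsilon^2+\|t\|_2^2+k_+).$$
The linear functional on the right has norm at most $C\sqrt p$. Its values at $g$ and $\gamma^\circ$ have second moments at most $Cp/n$. Its value at $v-\gamma^\circ$ is at most $C(p/n+n\|t\|_2^2)$ in size. This proves (7.11).

*Step 3: the sampling law.* Integration by parts along the constant field $g$ gives $E^*(\omega\,g\cdot\nabla H)=E^*(g\cdot\nabla\omega)$. With (7.11), this yields $n\mathcal I(g,\bar t)=O_P(\kappa)$. Since $\kappa=o(\sqrt d)$, (7.10) and Lemma 4.1 show that
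$$\frac{\frac n2\mathbf d^2(\Sigma_0,\hat\Sigma)-d}{\sqrt{2d}}\xrightarrow{\mathcal D}N(0,1).\tag{7.12}$$

*Step 4: the fiducial law.* Put $\tau=(\Lambda-d)/\sqrt{2d}$. In the coordinates $\mathcal M_0$, we have $\operatorname{div}v=d$ and $v\cdot\nabla\tau=\sqrt{2d}+2\tau$. Let $\varphi$ be continuously differentiable, with $\varphi$, $\varphi'$ and $\tau\varphi'(\tau)$ bounded. Integrate the divergence of $v\,\omega\,\varphi(\tau)e^{-H}$ and use (7.11). This gives
$$E^*[\omega\{\varphi'(\tau)-\tau\varphi(\tau)\}]=O_P(\kappa/\sqrt d)=o_P(1).$$
Let $u$ be continuous with compact support, and let $\bar u$ be its standard normal mean. The bounded solution of Stein's equation $\varphi'-\tau\varphi=u-\bar u$ has the required properties, since in each tail it is a multiple of Mills' ratio. Thus $E^*u(\tau)\to\bar u$ in probability, and the fiducial law of $\tau$ converges weakly in probability to $N(0,1)$. By (7.10),
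$$\frac{n\hat r^2/2-d}{\sqrt{2d}}\xrightarrow{P}z_{1-\alpha}.$$
Together with (7.12), this proves (a).

*Step 5: the log-determinant.* By the definition of $h$,
$$n(\log\det\Sigma-\log\det\Sigma_0)=2nh(x)+n\operatorname{tr}(\Sigma_0^{-1}S_n)-n\operatorname{tr}(\Sigma^{-1}S_n).$$
The first term has order $\sqrt p$ in probability, by (7.10), Step 4 and Lemma 4.1. The second has sampling law $\chi^2_{np}$.

The third has fiducial law exactly $\chi^2_{np}$. To see this, use polar coordinates $A=a\tilde A$ in the cone $\Theta_{\mathcal M}$. The volume element contributes $a^{|\mathcal M|-1}$ and the Jacobian contributes $a^{-|\mathcal M|}$. The density of $a$ is therefore proportional to $a^{-np-1}\exp\{-n\operatorname{tr}(\tilde\Sigma^{-1}S_n)/(2a^2)\}$, where $\tilde\Sigma=\tilde A\tilde A^\top$.

Divide the identity by $\sqrt{2np}$. The fiducial quantiles of the left side are $N_n+z_{\alpha'}+o_P(1)$ at each level $\alpha'$, where $N_n=\{n\operatorname{tr}(\Sigma_0^{-1}S_n)-np\}/\sqrt{2np}$ is asymptotically $N(0,1)$. This proves (b). ∎

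For a flat prior, all the arguments apply with $J_{\mathcal M}=1$ and $A^\sharp=A$, except that the third term has law $\chi^2_{np-|\mathcal M|}$. The resulting shift is $|\mathcal M|/\sqrt{2np}\ge\sqrt{p/(2n)}$.

### 7.8 Proof of Proposition 5.1

Changing column signs preserves $f_A$ and $J=J_{\mathcal M_0}$. We may therefore allow diagonal entries of either sign, at the cost of a factor $2^p$. Let $\mathcal S$ be the invertible matrices in $\mathbb R^{\mathcal M_0}$ with $\|A\|_\infty\le n^{15}$. We first show that, with probability tending to one,
$$\int_{\mathcal S}\frac{f_A}{f_{A_0}}\,dA\ge C^{-p}\rho^{-p/2}n^{-3p/2}.\tag{7.13}$$

*Step 1: a family of matrices.* Put $N=p-n-1$, and consider $A$ of the following form.

- The leading $n\times n$ block is $\operatorname{diag}(v)^{-1}L$. Here $L$ lies in the band and has unit diagonal, with $|L_{i,i-1}+1|\le n^{-2}$ and $|L_{i,i-2}|\le n^{-2}$.
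- The entries $a=A_{n+1,n+1}$, $A_{n+1,n-1}$, $A_{n+2,n}$ and $A_{pp}$ lie in $[1,2]$, and $A_{n+1,n}\in[n^{10},n^{10}+1]$.
- The block in rows $n+2,\dots,p$ and columns $n+1,\dots,p-1$ is $B=B_1+H_1+H_2$, a sum of tridiagonal matrices. The matrix $B_1$ has diagonal $1+\rho^2$ and off-diagonals $\rho$. The matrix $H_1$ is symmetric with $\|H_1\|_\infty\le n^{-1/2}$, and $H_2$ is skew-symmetric with $\|H_2\|_\infty\le\rho^{-1}n^{-1/2}$.

A Neumann series shows that all entries of $L^{-1}$ on or below the diagonal are $1+O(1/n)$. The matrix $B$ is well conditioned. Let $\Sigma_1$ be the last $N\times N$ block of $\Sigma_0$. It agrees with $B_1^2$ except in two corner entries. The entries of $H_2B_1-B_1H_2$ are at most $4n^{-1/2}$ in size. Hence, for $n\ge\rho^{-4}$,
$$\|BB^\top-\Sigma_1\|_2^2\le Cp/n.\tag{7.14}$$

*Step 2: a change of variables.* Let $y_i,u_i\in\mathbb R^n$ be the rows of $\mathbf y=(Y_1,\dots,Y_n)$ and of $A^{-1}\mathbf y$. Let $\mathbf y_0$ consist of the first $n$ rows of $\mathbf y$, and $\mathbf y_1$ of the last $N$ rows. Solving the last $N$ equations gives
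$$u_{n+j}=(B^{-1}\mathbf y_1)_j-A_{n+2,n}(B^{-1})_{j1}u_n-A_{pp}(B^{-1})_{jN}u_p,\qquad j\le N.\tag{7.15}$$
Put $\tau=A_{n+2,n}(B^{-1})_{11}$ and $\sigma=A_{pp}(B^{-1})_{1N}$. The cofactor formula gives $|a\sigma|=\prod_{i>n}A_{ii}/|\det B|$.

The first $n$ rows of $A^{-1}\mathbf y$ form $L^{-1}\operatorname{diag}(v)\mathbf y_0$. The equation in row $n+1$ therefore reads
$$\sum_{i\le n}w_iv_iy_i=\xi,\qquad\xi=y_{n+1}-a(B^{-1}\mathbf y_1)_1+a\sigma u_p,\tag{7.16}$$
where
$$w_i=(A_{n+1,n}-a\tau)(L^{-1})_{ni}+A_{n+1,n-1}(L^{-1})_{n-1,i}\in[n^{10}/2,\,2n^{10}].$$
Use (7.16) to replace the coordinate $v$ by $u_p$, and restrict $u_p$ to $[0,1]^n$. Let $\theta$ collect $u_p$, $L$, $B$ and the five scalar entries. Its range does not depend on the data and has volume at least $C^{-p}\rho^{-p/2}n^{-3p/2}$.

*Step 3: typical data.* For each fixed $\theta$, the following hold with probability $1-o(1)$, uniformly in $\theta$.

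(i) The vectors $y_1,\dots,y_n,\xi$ and the first and last rows of $(BB^\top)^{-1}\mathbf y_1$ have length at most $n$.

(ii) $n^{-14}\le|v_i|\le2n^{-7}$ for all $i\le n$.

(iii) $f_B(\mathbf y_1)\ge C^{-p}f_{A_0}(\mathbf y)$.

Property (i) is a Gaussian tail bound.

For (ii), let $o_i$ be a unit vector orthogonal to the rows of $\mathbf y_0$ other than $y_i$. Then $w_iv_i=\langle\xi,o_i\rangle/\langle y_i,o_i\rangle$. Given all the other rows, each row of $\mathbf y$ is Gaussian with covariance at least $cI_n$. Apply this to $y_{n+1}$ and to $y_i$. Each inner product is at least $n^{-2}$ in size, except with probability $Cn^{-2}$. A union bound and (i) give $n^{-3}\le|w_iv_i|\le n^3$, and hence (ii).

For (iii), (7.14) shows that the log-likelihood ratio of $BB^\top$ to $\Sigma_1$ on $\mathbf y_1$ has mean at least $-Cp$ and variance at most $Cp$. The true conditional density of the other $n+1$ rows is at most $C^{n^2}\le C^p$.

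By Fubini's theorem and Markov's inequality, with probability tending to one, (i)–(iii) hold for at least half the volume of $\theta$.

For such $\theta$, we have $A\in\mathcal S$ and $|u_i|\le1$ for $i\le n$. By (7.15) and (i), $\sum_i|u_i|^2\le\|B^{-1}\mathbf y_1\|_2^2+Cn^2$. The map from $(v,L)$ to the leading block has Jacobian $\prod_{i\le n}|v_i|^{-p_i-1}\ge1$. Equation (7.16) gives
$$dv=\frac{|a\sigma|^n\,du_p}{|\det\mathbf y_0|\prod_iw_i}\ge n^{-Cn}\,\frac{\prod_{i>n}A_{ii}^n}{|\det B|^n}\,du_p.$$
Since $|\det A|^{-n}=\prod_{i\le n}|v_i|^n\prod_{i>n}A_{ii}^{-n}$, we obtain
$$f_A(\mathbf y)\,dA\ge e^{-Cn^2\log n}f_B(\mathbf y_1)\,d\theta.$$
Now $p\ge n^2\log n$ and (iii) yield (7.13).

*Step 4: the Jacobian.* Under $P_A$, the rows $u_i$ are independent standard normal vectors. Each factor of $J^2$ is a product of at most three independent variables $\chi^2_{n-l}/n$ with $l\le2$. Factors whose row indices agree modulo three are independent. Hölder's inequality and $E(\chi^2_{n-l}/n)^{-n/4}\le C^n$ give $E_AJ^{-n/6}\le C^{np}$. Thus $P_A(J<c^p)\le e^{-np}$ for a small absolute $c$, and
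$$E\int_{\mathcal S}\mathbf 1\{J<c^p\}\frac{f_A}{f_{A_0}}\,dA\le n^{Cp}e^{-np}.$$
This is negligible compared with (7.13). Inserting $J$ therefore costs only another factor $C^{-p}$. ∎

### 7.9 Proof of Theorem 5.1

Let $\mathcal T'=\{\sum_{|i-j|\le2}F_{ij}^2\le Cp/n\}$. The variables $nF_{ij}^2$ have bounded second moments and finite-range dependence, so $P(\mathcal T')\to1$. Proposition 3.2 gives
$$P_A(\mathcal T')\le C^pe^{-cn\mathcal L(\Sigma-\Sigma_0)}.\tag{7.17}$$
Propriety follows as in Step 2 of Section 7.5. That argument, with the lower bound of Proposition 5.1, also shows that the GFD concentrates on
$$\mathcal L(\Sigma^\sharp-\Sigma_0)\le m:=Cp\log n/n.\tag{7.18}$$

The map from $A$ to $(\Sigma_{ij})_{(i,j)\in\mathcal M_0}$ is injective. In lexicographic order its derivative is triangular, with determinant $2^p\prod_jA_{jj}^{m_j}$. All column sizes equal three except the last two, so
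$$dA=2^{-p}A_{p-1,p-1}A_{pp}^2(\det\Sigma)^{-3/2}\,d\Sigma.$$
On $\{\log\det\Sigma\ge-p\}$, this is at most $C^pe^{\mathcal L(\Sigma-\Sigma_0)}d\Sigma$. By (7.17),
$$\int_{\log\det\Sigma\ge-p}P_A(\mathcal T')\,dA\le C^p\Big\{\int_{\mathbb R}(1+u^2)^{1-cn}du\Big\}^{3p-3}\le C^pn^{-3p/2}.$$
Since $\Sigma^\sharp\succeq\Sigma$, Proposition 3.1 gives the same bound for the expected unnormalized fiducial mass of this set on $\mathcal T'$. Its ratio to the bound in Proposition 5.1 is at most $(C\sqrt\rho)^p$, which tends to zero for small $\rho$. Hence $P^*(\log\det\Sigma\le-p)\to1$ in probability.

Finally, by (7.18), the entries of $\Sigma^\sharp-\Sigma_0$ exceeding $0.02$ in size form a matrix of rank at most $Cm$. The other entries form a matrix of spectral norm at most $0.1$. Since $\lambda_{\min}(\Sigma_0)\ge0.9^4$ and $\Sigma\succeq(1-3/n)\Sigma^\sharp$, at most $Cm$ eigenvalues of $\Sigma$ lie below $1/2$. Their logarithms sum to at most $-(1-\log2)p$. Therefore
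$$\lambda_{\min}(\Sigma)\le e^{-cp/m},\qquad\mathbf d^2(\Sigma,I)\ge cp^2/m.$$
Substitute $m=Cp\log n/n$ and use $\mathbf d(\Sigma_0,I)\le\sqrt p$. ∎

## References

[1] A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27:536–561, 1999.

[2] S. Chattopadhyay, A. R. Zhang and D. B. Dunson. Blessing of dimension in Bayesian inference on covariance matrices. arXiv:2404.03805.

[3] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161:257–269, 2002.

[4] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43:491–499, 1984.

[5] M. Drton, C. Fox, A. Käufl and G. Pouliot. The maximum likelihood threshold of a path diagram. *Ann. Statist.* 47:1536–1553, 2019.

[6] M. Drton, R. Foygel and S. Sullivant. Global identifiability of linear structural equation models. *Ann. Statist.* 39:865–886, 2011.

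[7] W. Förstner and B. Moonen. A metric for covariance matrices. Technical report, Universität Stuttgart, 1999.

[8] C. Gao and H. H. Zhou. Bernstein–von Mises theorems for functionals of the covariance matrix. *Electron. J. Stat.* 10:1751–1806, 2016.

[9] P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14:1–16, 1984.

[10] J. Hannig, H. Iyer, R. C. S. Lai and T. C. M. Lee. Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111:1346–1361, 2016.

[11] A. Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[12] R. C. S. Lai, J. Hannig and T. C. M. Lee. Generalized fiducial inference for ultrahigh-dimensional regression. *J. Amer. Statist. Assoc.* 110:760–772, 2015.

[13] K. Lee, K. Lee and J. Lee. Post-processed posteriors for banded covariances. arXiv:2011.12627.

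[14] A. J. Rothman, E. Levina and J. Zhu. A new approach to Cholesky-based covariance regularization in high dimensions. *Biometrika* 97:539–550, 2010.

[15] P. Sarkar, K. Khare, M. Ghosh and M. P. Wand. High-dimensional Bernstein–von Mises theorems for covariance and precision matrices. arXiv:2309.08556.

[16] N. Sartori. Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90:533–549, 2003.

[17] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4:10–26, 1965.

[18] W. J. Shi, J. Hannig, R. C. S. Lai and T. C. M. Lee. Covariance estimation via fiducial inference. arXiv:1708.04929.

[19] C. Stein. *Approximate Computation of Expectations.* Institute of Mathematical Statistics, 1986.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6:587–600, 1996.
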